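# The Optimal Transformation for Minimum Distance Estimators in Linear Regression with Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized minimum distance estimator is computed after the data are multiplied by a square root of the inverse error covariance. Unlike generalized least squares (GLS), it depends on which root is used. We determine the optimal transformation when the errors form a linear process, causal or not. The main tool is a Stam type inequality: the asymptotic variance of the normal scores estimator is superadditive over independent sums. It implies that, for the corresponding integrating measure and non-normal errors, the filter recovering the independent innovations is the unique filter with the best worst-case efficiency over designs. No root chosen from the covariance alone has a positive efficiency guarantee, and the symmetric root can be arbitrarily inefficient even for nearly uncorrelated errors. We estimate the optimal filter without a parametric model. The resulting estimator is asymptotically at least as efficient as GLS for every design, and strictly more efficient unless the errors are normal.

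*Keywords*: Chernoff–Savage theorem; Dependent errors; Minimum distance estimation; Stam inequality; Whitening

## 1 Introduction

Suppose that the observations satisfy
$$y_t=x_t'\beta+\varepsilon_t,\qquad 1\le t\le n,\tag{1.1}$$
with nonrandom $x_t\in\mathbb R^p$ and stationary errors having covariance matrix $\Omega$. We ask how the data should be transformed before $\beta$ is estimated by a minimum distance (m.d.) method.

For i.i.d. errors there are two classical guarantees. Hodges and Lehmann (1956) showed that Wilcoxon scores have efficiency at least $0.864$ relative to least squares. Chernoff and Savage (1958) showed that normal scores have efficiency at least $1$. Koul and DeWet (1983) and Koul (2002) developed m.d. estimators from Cramér–von Mises (CvM) distances. With Lebesgue integrating measure these have the Wilcoxon variance, and so inherit the first guarantee. Serial and multivariate extensions of the guarantees, such as Hallin (1994) and Hallin and Paindaveine (2008), start from independent innovations or observations.

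For dependent errors, Kim (2017) proposed multiplying (1.1) by a square root $Q$ of $\Omega^{-1}$ and applying Koul's method to the result. His aim was an estimator that remains competitive with GLS. His simulations with non-normal errors favored the symmetric root over both a Cholesky root and GLS. However, every root makes the errors uncorrelated, and most roots leave them dependent. This leaves open which $Q$ is best, and whether the classical guarantees survive.

We answer both questions for linear processes. The answer rests on the inequality
$$\mathcal V(X+Y)\ge \mathcal V(X)+\mathcal V(Y),\qquad X,\ Y\text{ independent},\tag{1.2}$$
where $\mathcal V(X)$ is the asymptotic variance of the normal scores estimator under i.i.d. errors distributed as $X$ (Theorem 4.1). From (1.2) we deduce that the filter recovering the innovations is uniquely maximin (Theorem 4.2). We then show that both classical constants drop to zero for roots chosen from $\Omega$ alone (Theorem 4.3). Finally, we restore both constants with a filter estimated from the data (Theorem 4.4).

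To our knowledge (1.2) is new. Its analogues are due to Stam (1959) for the Cramér–Rao bound and to Kagan (2002) for Pitman estimators. Our proof transports each summand to a normal variable, as Tanaka (1973) and Rioul (2017) do. Superadditive functionals were used for deconvolution by Donoho (1981). We estimate the filter with the dispersion of Jaeckel (1972), which Andrews, Davis and Breidt (2007) applied to all-pass models of finite order. Identification comes from Tanaka's inequality; see also Johnson and Samworth (2005). Jha, Besserve and Buchholz (2026) and Laplante, Ambroise and Humbert (2026) use that inequality for independent component analysis.

Optimality here is within the class of transformed m.d. estimators. We do not claim the information bound, which Steigerwald (1992) attains for ARMA errors by estimating the innovation density. We also do not treat nonlinear error processes.

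Section 2 defines the errors and the estimators, Section 3 gives the limit distribution, and Section 4 contains the main results. The longer proofs are in the Appendix. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function (d.f.), and
$$I(\alpha)=\phi(\Phi^{-1}(\alpha)),\qquad 0\le\alpha\le1 .$$
This function is concave, Hölder continuous and symmetric about $1/2$. It satisfies $I(\alpha)\ge c\min(\alpha,1-\alpha)$ and $(\Phi^{-1})'=1/I$. We write $\langle j\rangle=1+|j|$, $\|\cdot\|$ for the Euclidean or $\ell^2$ norm, $\|Y\|_2=(EY^2)^{1/2}$, and $|\cdot|_2$ for the norm of $L^2(dy)$. The positive constants $c,C$ may change from line to line.

## 2 Linear process & CvM type distance

A *filter* is a real sequence $q=(q_j)_{j\in\mathbb Z}$ with $\|q\|_*=\sum_j\langle j\rangle^4|q_j|<\infty$. Its transfer function is $q(\lambda)=\sum_jq_je^{ij\lambda}$. Let $\mathcal A$ be the set of filters whose transfer functions never vanish. The norm $\|\cdot\|_*$ is submultiplicative under convolution. By the Wiener–Lévy theorem, $a\in\mathcal A$ implies that $1/a(\lambda)$ and $1/|a(\lambda)|$ also define members of $\mathcal A$.

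The errors are
$$\varepsilon_t=(a*\xi)_t=\sum_{j\in\mathbb Z}a_j\xi_{t-j},\tag{2.1}$$
where the innovations $\xi_t$ are i.i.d. with variance $\sigma^2$. For $q\in\mathcal A$ put
$$u=q*a,\qquad Z_t=(q*\varepsilon)_t=(u*\xi)_t .$$
We call $q$ a *root* if $|u(\lambda)|$ is constant, that is, if the $Z_t$ are uncorrelated. We call it an *innovation filter* if $u$ has exactly one nonzero coefficient. The innovation filter is unique up to scale and time shift.

A sequence of $n\times n$ matrices $Q$ *represents* $q$ if
$$\sum_{s\in\mathbb Z}|Q_{ts}-q_{t-s}|\le C\min(t,n+1-t)^{-4},\qquad 1\le t\le n,\tag{2.2}$$
where $Q_{ts}=0$ for $s\notin[1,n]$. The Toeplitz matrices $(q_{t-s})$ always represent $q$. The usual matrix roots are covered as well.

**Lemma 2.1.** *Let $a\in\mathcal A$ decay geometrically. The symmetric root $\Omega^{-1/2}$ represents the filter with transfer function $1/(\sigma|a(\lambda)|)$. If the coefficients of $a$ and $1/a$ vanish for $j<0$, the lower triangular Cholesky root represents an innovation filter.*

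**Proof.** See Appendix. ∎

Let $X$ be the design matrix, and let $\tilde y_t$ and $\tilde x_t'$ be the rows of $Qy$ and $QX$. With $A=(X'Q'QX)^{-1/2}$, the distance of Koul (2002) and Kim (2017) is
$$\mathcal L(b)=\int\Big\|A\sum_{t=1}^n\tilde x_t\,g_y(\tilde y_t-\tilde x_t'b)\Big\|^2dH(y),\qquad g_y(r)=1\{r\le y\}-1\{-r<y\}.$$

We specify $H$ through a *weight*. This is a function $w:[0,1]\to(0,\infty]$ such that $w(\alpha)=w(1-\alpha)$, $1/w$ is Hölder continuous, and $w\le C/I$. Let $\bar\beta$ be the ordinary least squares estimator, and let $\hat F$ be the empirical d.f. of the $2n$ numbers $\pm(\tilde y_t-\tilde x_t'\bar\beta)$. Set
$$dH(y)=w_n(\hat F(y))\,dy,\qquad w_n=\min(w,\log n).$$
The weight $w=1$ gives the Lebesgue measure of Kim's simulations. We call $w=1/I$ the *normal weight*. The estimator $\hat\beta$ is any measurable choice with $\mathcal L(\hat\beta)\le\inf\mathcal L+1/n$.

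## 3 Asymptotic distribution of $\hat\beta$

The following assumptions are in force from now on.

**(a.1)** The errors satisfy (2.1) with $a\in\mathcal A$.

**(a.2)** The innovations have finite variance and a symmetric density of bounded variation.

**(a.3)** The $x_t$, which may depend on $n$, are uniformly bounded. With $x_t=0$ for $t\notin[1,n]$,
$$n^{-1}\sum_tx_{t+h}x_t'\to\int_{-\pi}^{\pi}e^{ih\lambda}\,dM(\lambda)\qquad\text{for every }h,$$
where the matrix measure $M$ has nonsingular total mass.

**Remark 3.1.** Assumption (a.1) covers all ARMA processes without roots on the unit circle, including noncausal and noninvertible ones. Assumption (a.2) covers the four innovation laws in Kim's simulations, and also the uniform law. Assumption (a.3) is Grenander's condition. It covers an intercept, rescaled polynomial trends, periodic regressors, and almost every path of a bounded nondegenerate stationary ergodic sequence. Under it, $n(X'\Omega^{-1}X)^{-1}$ converges to
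$$V_{GLS}=\sigma^2\Big(\int|a(\lambda)|^{-2}dM\Big)^{-1};$$
see Grenander and Rosenblatt (1957).

Let $F$ and $f$ be the d.f. and density of $Z_0$. Define
$$\psi(y)=\int_{1/2}^{F(y)}w(\alpha)\,d\alpha,\qquad \kappa=\int f^2w(F)\,dy\in(0,\infty],\qquad \gamma(\lambda)=\sum_hE[\psi(Z_0)\psi(Z_h)]e^{ih\lambda},$$
$$B=\int|q(\lambda)|^2dM,\qquad \Gamma=\int|q(\lambda)|^2\gamma(\lambda)\,dM .$$

**Theorem 3.1.** *Let $Q$ represent $q\in\mathcal A$, and let $w$ be a weight. Then the series defining $\gamma$ converges absolutely, and*
$$\sqrt n(\hat\beta-\beta)\to_dN(0,V),\qquad V=\kappa^{-2}B^{-1}\Gamma B^{-1}.$$
*Here $V=0$ if $\kappa=\infty$.*

**Proof.** See Appendix. ∎

Define the efficiency relative to GLS by
$$e(q,M)=\inf_{v\ne0}\frac{v'V_{GLS}\,v}{v'Vv}.$$
Call a design *matched* if $dM$ is a constant matrix times $|a(\lambda)|^2d\lambda$. In such a design the regressors have the same autocorrelations as the errors.

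**Corollary 3.1.** *Put $\bar e(q)=\kappa^2\,\mathrm{Var}(Z_0)/\mathrm{Var}\,\psi(Z_0)$.*

1. *If $q$ is an innovation filter, then $e(q,M)=\bar e(q)$ for every design.*
2. *If $q$ is a root, then $e(q,M)=\bar e(q)$ for every matched design.*
3. *If $q$ is not an innovation filter, then $\inf_Me(q,M)\le\bar e(q)<\infty$.*

**Proof.** In case 1, $\gamma$ is constant. In case 2, $|q|^2dM$ is uniform and $(2\pi)^{-1}\int\gamma=\mathrm{Var}\,\psi(Z_0)$. Substitution in Theorem 3.1 proves both claims.

In case 3, $f$ is the convolution of a bounded density with a density of bounded variation, so it is Lipschitz. Hence $f^2\le C\min(F,1-F)$, and
$$\kappa\le C\int_0^1\min(\alpha,1-\alpha)^{-1/2}d\alpha<\infty.$$
The regressor $x_t=\cos\lambda t$ has $M$ concentrated on $\pm\lambda$, and its efficiency is
$$\kappa^2\sigma^2|u(\lambda)|^2/\gamma(\lambda).\tag{3.1}$$
Therefore $e_0\gamma(\lambda)\le\kappa^2\sigma^2|u(\lambda)|^2$ for all $\lambda$ whenever $0<e_0<\inf_Me(q,M)$. Integration over $\lambda$ gives $e_0\le\bar e(q)$. ∎

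**Remark 3.2.** The last variance formula in Remark 3.4 of Kim (2017) corresponds to constant $\gamma$. It requires the scores $\psi(Z_t)$ to be uncorrelated. Theorem 4.3 shows that it can be wrong by an arbitrarily large factor when only the $Z_t$ are uncorrelated.

## 4 Efficiency studies

For a random variable $X$ with d.f. $F$ and density $f$, define
$$K(X)=\int\frac{f^2}{I(F)}\,dy,\qquad D(X)=\int I(F)\,dy .$$
We take $f=0$ wherever $I(F)=0$, and $0/0=0$. The variance in (1.2) is $\mathcal V(X)=K(X)^{-2}$. Clearly $K(cX)=K(X)/|c|$ and $D(cX)=|c|D(X)$.

For any law with finite variance, integration by parts gives $D(X)=\int_0^1F^{-1}\Phi^{-1}$. Two applications of the Cauchy–Schwarz inequality then give
$$K(X)^{-2}\le D(X)^2\le\mathrm{Var}(X),\tag{4.1}$$
and the last inequality is strict unless $X$ is normal. This is the Chernoff–Savage theorem, essentially as proved by Gastwirth and Wolff (1968).

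**Theorem 4.1.** *Let $X_j$ be independent random variables with densities, at least two and at most countably many, and let $S=\sum_jX_j$ converge almost surely. Then*
$$K(S)^{-2}\ge\sum_jK(X_j)^{-2},\tag{4.2}$$
$$D(S)^2\ge\sum_jD(X_j)^2.\tag{4.3}$$
*If every $K(X_j)$ is finite, equality holds in (4.2) if and only if all the $X_j$ are normal. If $D(S)<\infty$, the same is true of (4.3).*

Inequality (4.3) is Tanaka's. We include it because it follows from the same argument and is needed below.

**Proof.** Let $F_j,f_j$ belong to $X_j$, and let $F,f$ belong to $S$. Put $S_j=S-X_j$. The variables $G_j=\Phi^{-1}(F_j(X_j))$ are i.i.d. standard normal, and $E[G_j1\{X_j>x\}]=I(F_j(x))$. Conditioning on $S_j$ gives
$$\rho_j(s):=E\,I(F_j(s-S_j))=E[G_j1\{S>s\}].$$

Take $c_j\ge0$ with $\sum c_j^2=1$. Then $G=\sum c_jG_j$ is standard normal. For $0<F(s)<1$ and $z=\Phi^{-1}(F(s))$, the events $\{G>z\}$ and $\{S>s\}$ have the same probability, and
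$$(G-z)\big(1\{G>z\}-1\{S>s\}\big)\ge0.$$
Taking expectations, we obtain
$$\sum_jc_j\rho_j(s)\le I(F(s)),\tag{4.4}$$
with equality only if the two events agree almost surely. If $F(s)$ is $0$ or $1$, both sides vanish. (This step is the infinitesimal form of the Gaussian shift inequality of Kuelbs and Li, 1998.)

Since $\int\rho_j=D(X_j)$, integration of (4.4) gives $\sum c_jD(X_j)\le D(S)$. Optimizing over $(c_j)$ proves (4.3).

For (4.2), fix $s$ and put $v=f(s)/I(F(s))$. The arithmetic–geometric mean inequality gives, for all $x$,
$$2vc_j^2f_j(x)\le c_jv^2I(F_j(x))+c_j^3\,\frac{f_j(x)^2}{I(F_j(x))}.$$
Set $x=s-S_j$, take expectations and sum over $j$. We have $Ef_j(s-S_j)=f(s)$ for almost every $s$. Writing $k_j(s)=E[(f_j^2/I(F_j))(s-S_j)]$ and using (4.4), we get
$$2vf(s)\le v^2\sum_jc_j\rho_j(s)+\sum_jc_j^3k_j(s)\le v^2I(F(s))+\sum_jc_j^3k_j(s).$$
Thus $f^2/I(F)\le\sum c_j^3k_j$ almost everywhere, and integration gives
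$$K(S)\le\sum_jc_j^3K(X_j).$$
Choose $c_j$ proportional to $1/K(X_j)$ on a finite set of indices with $K(X_j)<\infty$, and zero elsewhere. Letting the set increase proves (4.2).

Suppose now that equality holds in (4.2) or (4.3). Take all the $c_j$ proportional to $1/K(X_j)$ or to $D(X_j)$, respectively. They are positive, and (4.4) must be an equality for almost every $s$ with $f(s)>0$. Hence $\{F(S)>\alpha\}=\{\Phi(G)>\alpha\}$ almost surely for a dense set of $\alpha$. It follows that $S=h(G)$ almost surely, where $h=F^{-1}\circ\Phi$.

Fix $j$, and write $X_j=h_j(G_j)$ with $h_j=F_j^{-1}\circ\Phi$. Also write $G=c_jG_j+c'G'$, where $c'>0$ and $G'$ is standard normal. Then
$$h(c_jG_j+c'G')=h_j(G_j)+S_j .$$
The pair $(G',S_j)$ is independent of $G_j$, so this identity persists when $G_j$ is replaced by an independent copy. Subtracting the two identities gives
$$h(c_jx+c'y)-h(c_jx^*+c'y)=h_j(x)-h_j(x^*)\quad\text{for almost all }(x,x^*,y).$$
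The functions are monotone, hence locally integrable. Applying $\partial_x\partial_y$ in the sense of distributions gives $h''=0$. So $h$ is affine, $h_j$ is affine, and $X_j$ is normal. The converse holds because $K^{-2}$ and $D^2$ both equal the variance for normal laws. ∎

We can now identify the optimal transformation. Put $e^*=\sigma^2K(\xi_0)^2\in[1,\infty]$.

**Theorem 4.2.** *Use the normal weight. An innovation filter has efficiency $e^*$ for every design, and*
$$\max_{q\in\mathcal A}\ \inf_Me(q,M)=e^*.$$
*If the innovations are not normal, then $e^*>1$ and only innovation filters attain the maximum. In that case every other root is also strictly less efficient in every matched design.*

**Proof.** For the normal weight, $\psi(Z_0)$ is standard normal and $\kappa=K(Z_0)$. Therefore $\bar e(q)=\sigma^2\|u\|^2K(Z_0)^2$, which equals $e^*$ for an innovation filter.

For any other filter, apply (4.2) to the nonzero terms of $Z_0=\sum u_j\xi_{-j}$. This gives
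$$\|u\|\,K(Z_0)\le K(\xi_0),\tag{4.5}$$
that is, $\bar e(q)\le e^*$. Suppose that $\xi_0$ is not normal. If $K(\xi_0)<\infty$, the inequality is strict by Theorem 4.1. If $K(\xi_0)=\infty$, it is strict because $\bar e(q)<\infty$. Corollary 3.1 and (4.1) complete the proof. ∎

The theorem does not assert that the innovation filter is best for each individual design. Its last statement characterizes the normal weight.

**Proposition 4.1.** *If $w$ is not a multiple of $1/I$, there are i.i.d. errors and a root which is strictly more efficient than the innovation filter in every matched design.*

**Proof.** See Appendix. ∎

The next result shows how large the loss from a wrong root can be.

**Theorem 4.3.** *Let $w$ be any weight and let $\delta>0$. In the location model $x_t\equiv1$, the following hold.*

1. *There are causal and invertible errors, with geometrically decaying coefficients and $e^{-\delta}\le|a(\lambda)|\le e^{\delta}$, for which the estimator based on the symmetric root $\Omega^{-1/2}$ has efficiency less than $\delta$.*
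2. *Given any covariance allowed by (a.1) and any root $q$ for it, there are errors with that covariance for which $q$ has efficiency less than $\delta$.*

*In both cases the errors satisfy (a.1) and (a.2).*

**Proof.** See Appendix. ∎

**Remark 4.1.** The innovations in part 1 have a smooth density and all moments, so the errors are geometrically strongly mixing (Gorodetskii, 1977). For the same errors, Lemma 2.1 and Corollary 3.1 show that the lower triangular root has efficiency at least $0.864$ with $w=1$, and greater than $1$ with the normal weight.

By part 2, a safe transformation has to use more than second moments. We construct one as follows.

Let $m=\lfloor n^{1/4}\rfloor$, and round $y_1,\dots,y_m$ down to multiples of $1/m$. Let $r_1,\dots,r_m$ be the least squares residuals of these values on $x_1,\dots,x_m$, and set $r_t=0$ for other $t$. For a filter $q$, let $(q*r)_{(1)}\le\dots\le(q*r)_{(m)}$ be the ordered values of $(q*r)_1,\dots,(q*r)_m$. Define
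$$\hat D(q)=\sum_{k=1}^m(q*r)_{(k)}\int_{(k-1)/m}^{k/m}\Phi^{-1}(\alpha)\,d\alpha .$$
This is the functional $D$ of the empirical law of the filtered residuals. Let $\hat q$ minimize
$$\hat D(q)+\frac{\|q\|_*}{\sqrt{\log n}}\quad\text{over}\quad\mathcal C=\Big\{q:\int_{-\pi}^{\pi}\log|q(\lambda)|\,d\lambda\ge0\Big\}.$$
A minimizer exists: $\hat D$ is nonnegative and $\ell^1$-continuous, the $\|\cdot\|_*$-balls are $\ell^1$-compact, and the constraint is closed by Fatou's lemma. Fix one minimizer for each of the countably many values of the rounded data. Finally, compute $\hat\beta$ from all $n$ observations with $Q=(\hat q_{t-s})$.

**Theorem 4.4.** *With the normal weight, this estimator satisfies*
$$\sqrt n(\hat\beta-\beta)\to_dN(0,\,V_{GLS}/e^*)$$
*for all errors and designs obeying (a.1)–(a.3). It therefore attains the maximin efficiency of Theorem 4.2. It is never less efficient than GLS with known $\Omega$, and is strictly more efficient unless the errors are normal.*

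*With $w=1$, the same limit holds with $e^*$ replaced by $12\sigma^2(\int f_\xi^2)^2\ge0.864$, where $f_\xi$ is the innovation density.*

**Proof.** See Appendix. ∎

**Remark 4.2.** The procedure uses no model order, no causality assumption and no density estimate. The values of $m$ and of the penalty were chosen to keep the proof short, and are not recommendations for finite samples.

## Appendix

**Proof of Lemma 2.1.** Write the doubly infinite covariance matrix as $c(\mathrm{Id}-T)$, where $T$ has operator norm $\theta<1$. Let $T_n$ be the finite section of $T$, and choose $\eta>0$ with $\Lambda=\sum_j|T_{0j}|e^{\eta|j|}<\infty$.

The entry $(T^k-T_n^k)_{ts}$ is a sum over $k$-step paths from $t$ to $s$ that leave $[1,n]$. Each such path has total length at least $d=\max\{|t-s|,\min(t,n+1-t)\}$. The entry is therefore bounded both by $2\theta^k$ and by $\Lambda^ke^{-\eta d}$. A weighted geometric mean of these bounds is at most $Ce^{-ck-cd}$. Summing the binomial series for the inverse square root gives $|Q_{ts}-q_{t-s}|\le Ce^{-cd}$, which implies (2.2).

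Row $t$ of the lower triangular root gives the normalized error in predicting $\varepsilon_t$ from $\varepsilon_1,\dots,\varepsilon_{t-1}$. The finite predictor is the projection of the infinite-past predictor. So it is at least as close to that predictor as the truncated autoregressive expansion is, namely within $Ce^{-ct}$ in $L^2$. Since the spectral density is bounded below, the coefficient vectors differ by $O(e^{-ct})$ in $\ell^2$. The row has at most $t$ nonzero entries and $1/a$ decays geometrically, so (2.2) follows. ∎

We use the following form of the dependence bound of Wu (2005).

**Lemma A.1.** *Let $Y_t$ be centered, square integrable functions of $(\xi_s)$ with values in a Hilbert space. Suppose that replacing $\xi_{t-j}$ by an independent copy changes $Y_t$ by at most $\theta_j$ in root mean square. Then*
$$|E(Y_t,Y_{t+h})|\le\sum_j\theta_j\theta_{j+h},\qquad E\Big|n^{-1/2}\sum_{t=1}^nY_t\Big|^2\le\Big(\sum_j\theta_j\Big)^2.$$

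**Proof.** Let $P_sY=E[Y\mid\xi_k,k\le s]-E[Y\mid\xi_k,k<s]$. Then $Y_t=\sum_sP_sY_t$, and terms with different $s$ are orthogonal. By Jensen's inequality, $P_{t-j}Y_t$ has root mean square at most $\theta_j$. This gives the first bound, and summation gives the second. ∎

The next lemma allows the filter, and the probability space, to vary with $n$.

**Lemma A.2.** *Let $q_n$ be nonrandom filters with $\sup_n\|q_n\|_*<\infty$ and $q_n\to q\in\mathcal A$ in $\ell^1$. Let $Z_{nt}=(q_n*a*\xi)_t$ have d.f. $F_n$ and density $f_n$. Suppose that $\tilde y_t=\tilde x_t'\beta+\tilde\varepsilon_t$, where the $\tilde x_t$ are nonrandom and uniformly bounded, with $n^{-1}\sum_{t\le n}\|\tilde x_t-(q*x)_t\|^2\to0$. Suppose also that, with probability tending to one,*
$$\sum_{t=1}^n|\tilde\varepsilon_t-Z_{nt}|^{1/2}\le n^{1/3},\qquad\|\bar\beta-\beta\|\le n^{-1/3}.\tag{A.1}$$
*Put $\kappa_n=\int f_n^2w_n(F_n)\,dy$. Then $f_n\to f$ in $L^2$, $\liminf\kappa_n\ge\kappa$, and*
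$$\sqrt n(\hat\beta-\beta)=\kappa_n^{-1}B^{-1}S_n+o_p(1),\qquad S_n\to_dN(0,\Gamma).$$

**Proof.** The filter $u_n=q_n*a$ satisfies $|u_{nj}|\le C\langle j\rangle^{-4}$. Choose $j_0$ with $u_{j_0}\ne0$. The density of $u_{nj_0}\xi_0$ converges in $L^1$ and has uniformly bounded variation for large $n$. The sum of the remaining terms of $Z_{n0}$ converges in law. Hence the $f_n$ are uniformly bounded, have uniformly bounded variation, and converge to $f$ in $L^1$ and $L^2$. Fatou's lemma gives $\liminf\kappa_n\ge\kappa$. By (a.3),
$$n^{-1}\sum_t\tilde x_{t+h}\tilde x_t'\to\int e^{ih\lambda}|q(\lambda)|^2dM.\tag{A.2}$$
In particular $B_n=n^{-1}\sum\tilde x_t\tilde x_t'$ converges to $B$, which is positive definite.

*Step 1: the score.* Let $\varphi_n(\alpha)=\int_{1/2}^\alpha w_n$ and $\psi_n=\varphi_n\circ F_n$, and define
$$S_n=n^{-1/2}\sum_t\tilde x_t\psi_n(Z_{nt}).$$
Recall that $w_n(\alpha)\le C/\min(\alpha,1-\alpha)$. Clipping the argument of $\varphi_n$ to $[\eta,1-\eta]$ therefore changes it by at most $C\eta^{1/2}$ in $L^2(0,1)$, and makes it Lipschitz with constant $C/\eta$. Optimizing $\eta$, we find that any two uniform variables $U,U'$ satisfy
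$$\|\varphi_n(U)-\varphi_n(U')\|_2\le C\|U-U'\|_2^{1/3}.$$
The same holds for $\varphi(\alpha)=\int_{1/2}^\alpha w$, and $\varphi_n\to\varphi$ in $L^2(0,1)$.

It follows that $\|\psi_n(Z_{n0})-\psi(Z_0)\|_2\to0$. It also follows that Lemma A.1 applies to $\psi_n(Z_{nt})$ and to $\psi(Z_t)$ with $\theta_j=C\langle j\rangle^{-4/3}$. Both are centered by symmetry. In particular, the series for $\gamma$ converges absolutely.

For the difference $\psi_n(Z_{nt})-\psi(Z_t)$ we may take $\theta_j=C\min\{o(1),\langle j\rangle^{-4/3}\}$, and these numbers have sum $o(1)$. So $\psi_n(Z_{nt})$ may be replaced by $\psi(Z_t)$ in $S_n$. In the same way, $\psi(Z_t)$ may be replaced by its conditional expectation given $\xi_{t-k},\dots,\xi_{t+k}$, with an $L^2$ error tending to zero as $k\to\infty$, uniformly in $n$. The central limit theorem for $2k$-dependent variables and (A.2) now give $S_n\to_dN(0,\Gamma)$.

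*Step 2: linearity.* Define
$$W(y,v)=n^{-1/2}\sum_t\tilde x_t\,g_y(\tilde\varepsilon_t-n^{-1/2}\tilde x_t'v),$$
so that $\mathcal L(\beta+n^{-1/2}v)=\int W'B_n^{-1}W\,dH$. Let $W_0$ be the same process with $Z_{nt}$ in place of $\tilde\varepsilon_t$.

The function $g_y(r)$ is nonincreasing in $r$, and $|g_\cdot(r)-g_\cdot(r')|_2\le2|r-r'|^{1/2}$. So (A.1) gives
$$\sup_v|W(\cdot,v)-W_0(\cdot,v)|_2=O_p(n^{-1/6}).$$
Lemma A.1 with $\theta_j=C\langle j\rangle^{-2}$ gives $|W_0(\cdot,0)|_2=O_p(1)$.

Let $b_t$ be bounded constants, and let $|c_t|\le h=Cn^{-1/2}\log n$. By symmetry, $Eg_y(Z_{nt}-c_t)=F_n(y+c_t)-F_n(y-c_t)$. This differs from $2c_tf_n(y)$ by at most $Ch^{3/2}$ in $L^2(dy)$, since $|f_n(\cdot+s)-f_n|_2^2\le C|s|$. For the centered increments, Lemma A.1 applies with $\theta_j=C\min(h^{1/2},\langle j\rangle^{-2})$. Thus
$$E\Big|n^{-1/2}\sum_tb_t\{g_\cdot(Z_{nt}-c_t)-g_\cdot(Z_{nt})-2c_tf_n\}\Big|_2\le C(h^{1/4}+n^{1/2}h^{3/2})\le Cn^{-1/9}.\tag{A.3}$$

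Cover the ball $\|v\|\le\log n$ by a net of mesh $\eta=n^{-1/(20p)}$ with $O(n^{1/20}\log^pn)$ points. Let $v$ be within $\eta$ of a net point $v_0$, and put $c_t=n^{-1/2}\tilde x_t'v_0$ and $d=C\eta n^{-1/2}$. Monotonicity gives
$$\|W_0(y,v)-W_0(y,v_0)\|\le Cn^{-1/2}\sum_t\{g_y(Z_{nt}-c_t-d)-g_y(Z_{nt}-c_t+d)\}.$$
The right side is $O(\eta)f_n(y)$ plus two terms of the form bounded in (A.3). Summing (A.3) over the net, we conclude that
$$\sup_{\|v\|\le\log n}\big|W(\cdot,v)-W_0(\cdot,0)-2f_nB_nv\big|_2=O_p(n^{-c}).\tag{A.4}$$

*Step 3: the integrating measure.* We have $|1\{r\le\cdot\}-1\{r'\le\cdot\}|_2=|r-r'|^{1/2}$. So Lemma A.1 and (A.1) give $|\hat F-F_n|_2=O_p(n^{-1/6})$. Since $\hat F$ is monotone and $F_n$ is uniformly Lipschitz, $\sup|\hat F-F_n|^3\le C|\hat F-F_n|_2^2$. The function $w_n$ is Hölder continuous with constant $C\log^2n$. Hence
$$\sup_y|w_n(\hat F(y))-w_n(F_n(y))|=O_p(n^{-c}).$$

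*Step 4: minimization.* For almost every $y$, $g_y(r)=-\mathrm{sgn}(r)1\{|y|<|r|\}$. Therefore $\int g_y(r)f_nw_n(F_n)\,dy=-2\psi_n(r)$. Steps 2 and 3 now give, uniformly in $\|v\|\le\log n$,
$$\mathcal L(\beta+n^{-1/2}v)=\mathcal L(\beta)-8v'S_n+4\kappa_nv'B_nv+o_p(1).\tag{A.5}$$

For each unit vector $v$, the function $s\mapsto\int v'W(y,sv)f_n(y)\,dy$ is nondecreasing. By (A.4), with probability tending to one it exceeds $c\log n$ at $s=\log n$, for all such $v$. The Cauchy–Schwarz inequality and $w_n\ge c$ then give $\mathcal L\ge c\log^2n$ outside the ball. But $\mathcal L(\beta)=O_p(\log n)$. So $\sqrt n(\hat\beta-\beta)$ lies in the ball with probability tending to one.

The quadratic in (A.5) has Hessian bounded below and minimizer $\kappa_n^{-1}B_n^{-1}S_n=O_p(1)$. This proves the expansion. ∎

**Proof of Theorem 3.1.** Take $q_n=q$ in Lemma A.2. Condition (2.2) gives the requirements on $\tilde x_t$, and also $\sum_tE|\tilde\varepsilon_t-Z_t|^{1/2}=O(1)$. The spectral density is bounded, so $\bar\beta-\beta=O_p(n^{-1/2})$. Thus (A.1) holds. Finally, $\kappa_n\to\kappa$ by monotone convergence. ∎

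For the next two proofs, let
$$\Theta(z)=\frac{z(2z-1)}{2-z},\qquad\Theta(e^{i\lambda})=e^{i\vartheta(\lambda)},\qquad\vartheta'(\lambda)=1+\frac3{5-4\cos\lambda}.$$
The second derivative $\vartheta''$ vanishes only at $0$ and $\pm\pi$. Apply van der Corput's second derivative test outside small neighborhoods of these points. For every smooth function $b$, it gives
$$\sup_{j\in\mathbb Z}\Big|\int_{-\pi}^{\pi}b(\lambda)e^{ik\vartheta(\lambda)-ij\lambda}\,d\lambda\Big|\to0\qquad\text{as }|k|\to\infty.\tag{A.6}$$

**Proof of Proposition 4.1.** Write $\kappa(X)=\int f_X^2w(F_X)\,dy$. Let $G$ be standard normal, and let $\xi_0=G+\eta h(G)$, where $h$ is odd and smooth and $h'$ has compact support. For small $\eta$, (a.2) holds, and
$$\kappa(\xi_0)=E\,\frac{w(\Phi(G))\phi(G)}{1+\eta h'(G)},\qquad\sigma=1+\eta Eh'(G)+O(\eta^2).$$
The derivative of $\sigma\kappa(\xi_0)$ at $\eta=0$ is $E[\{\kappa(G)-w(\Phi(G))\phi(G)\}h'(G)]$. By hypothesis, the even function $w(\Phi)\phi$ is not constant. We can therefore choose $h$ and $\eta$ so that $\sigma\kappa(\xi_0)<\kappa(G)$.

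Take $\varepsilon_t=\xi_t$ and the roots $q(\lambda)=e^{ik\vartheta(\lambda)}$. By (A.6) and Lindeberg's theorem, $Z_0\to_d\sigma G$ as $k\to\infty$. For any continuous $v$ with compact support,
$$\kappa(Z_0)\ge2Ev(Z_0)-\int\frac{v^2}{w(F)}\,dy .$$
Let $k\to\infty$ and then maximize over $v$. This gives $\liminf\kappa(Z_0)\ge\kappa(G)/\sigma>\kappa(\xi_0)$. Neither $\mathrm{Var}(Z_0)$ nor $\mathrm{Var}\,\psi(Z_0)$ depends on $k$, so Corollary 3.1 finishes the proof. ∎

**Proof of Theorem 4.3.** We shall construct an innovation law and a function $\ell$, analytic in $|z|<2$, with real coefficients and $|\ell|\le\delta$ on the unit circle. They will make (3.1) at $\lambda=0$ less than $\delta$ for
$$u(\lambda)=\exp\{i\,\mathrm{Im}\,\ell(e^{i\lambda})\}.$$
Part 1 then follows from Lemma 2.1 with $a(\lambda)=\exp\ell(e^{i\lambda})$, because $a/|a|=u$. For part 2, take $a(\lambda)$ to be a suitable multiple of $u(\lambda)/q(\lambda)$. Note that $\|u\|=1$, $\sum_ju_j=1$ and $|u(\lambda)-1|\le\delta$.

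*Step 1: the innovations.* Let $\xi_t=\zeta_t+\eta_t$, with all components independent. Here $\zeta_t$ is the sum of a standard normal and a standard Laplace variable. Also $\eta_t=L(N_t^+-N_t^-)$, where the $N_t^\pm$ are Poisson with mean $\tau/(2L^2)$ and $0<\tau<1$. Thus $\mathrm{Var}\,\eta_t=\tau$ and $\sigma^2\le4$.

The variable $Z_0$ is the sum of a standard normal variable and an independent variable $Y$. By concavity of $I$,
$$f(y)=E\,I(\Phi(y-Y))\le I(F(y)).$$
So $0\le\psi'\le C$, with $C$ depending only on $w$. The function $\chi(x)=E\psi(Z_0+x)$ is odd, with $\chi'(0)=\kappa\le C$ and $|\chi'''|\le C\int|\phi''|$. Hence
$$\varrho(x):=\chi(x)-\kappa x\quad\text{satisfies}\quad|\varrho'|\le C,\qquad|\varrho(x)|\le C|x|^3 .$$

A Poisson variable $N$ satisfies $\mathrm{Cov}(h(N),N)=EN\cdot E[h(N+1)-h(N)]$. This gives $\mathrm{Cov}(\psi(Z_t),\eta_{t-j})=\tau\chi(Lu_j)/L$. Apply the Cauchy–Schwarz inequality to $n^{-1/2}\sum\psi(Z_t)$ and $n^{-1/2}\sum\eta_t$, and let $n\to\infty$. We obtain
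$$\gamma(0)\ge\tau\Big(L^{-1}\sum_j\chi(Lu_j)\Big)^2.\tag{A.7}$$
Since $\kappa^2\sigma^2\le C$, it suffices to make the right side arbitrarily large.

*Step 2: the choice of $\tau$.* Let $\psi_0$ and $\chi_0$ be the functions $\psi$ and $\chi$ for the law of $\zeta_0$. The Laplace tail and the bound $|\psi_0|\le C|\Phi^{-1}(F_\zeta)|$ give $\chi_0(x)=O(\sqrt x)$ as $x\to\infty$. Also $\chi_0(x)>0$ for $x>0$. So there is $x_0>0$ with
$$\Delta:=2\chi_0(x_0)-\chi_0(2x_0)>0 .$$

If $\|Z_0-\zeta_0\|_2\to0$, then $\psi\to\psi_0$ pointwise. The uniform Lipschitz bound then gives $\chi\to\chi_0$ pointwise. Now $\|Z_0-\zeta_0\|_2^2\le3\delta^2+\tau$, whatever the value of $L$. We may therefore fix $\tau$, and decrease $\delta<1$ if necessary, so that for all $\ell$ and $L$,
$$2\varrho(x_0)-\varrho(2x_0)\ge\Delta/2.\tag{A.8}$$

*Step 3: the filter.* For large $N$, choose $c_1,\dots,c_N\in\{2,-1\}$ such that
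$$\Pi(\lambda)=2\sum_{j=1}^Nc_j\cos j\lambda\quad\text{satisfies}\quad\|\Pi\|_\infty\le C\sqrt{N\log N}.$$
Independent choices with mean zero have this property with positive probability, by Hoeffding's inequality on a grid of $N^2$ points. If $N_2$ of the $c_j$ equal $2$, then $\Pi(0)=6N_2-2N$. Hence $N_2=N/3+o(N)$.

Let $J_l$ denote the Bessel functions. On $[0,1]$, $J_0$ decreases strictly from $J_0(0)=1$. Put
$$\nu=\frac{1-J_0(\delta/2)}2,\qquad\mu=\frac{\nu}{\|\Pi\|_\infty},\qquad R=1-\nu+\mu\Pi,\qquad L=\frac{x_0}{\mu}.$$
Then $R=J_0(P)$ for a continuous even function $P$ with values in $[0,\delta/2]$.

Approximate $P$ uniformly by a cosine polynomial $\tilde P$ with $|\tilde P|\le\delta$. For $k$ at least the degree of $\tilde P$, define $\ell(e^{i\lambda})=\Theta(e^{i\lambda})^k\tilde P(\lambda)$. This $\ell$ has the required properties, and
$$u(\lambda)=e^{i\tilde P(\lambda)\sin k\vartheta(\lambda)}=\sum_{l\in\mathbb Z}J_l(\tilde P(\lambda))\,e^{ilk\vartheta(\lambda)},\qquad|J_l(\tilde P)|\le2^{-|l|}.$$
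By (A.6), the terms with $l\neq0$ contribute uniformly small Fourier coefficients as $k\to\infty$. Choosing first $\tilde P$ and then $k$, we can make $\sup_j|u_j-R_j|$ as small as we please, with $N$ and $L$ fixed. The coefficients of $R$ are $R_j=\mu c_{|j|}$ for $1\le|j|\le N$, and $R_j=0$ for $|j|>N$.

*Step 4: conclusion.* Since $\sum u_j=1$,
$$\sum_j\chi(Lu_j)=\kappa L+\varrho(Lu_0)+\sum_{1\le|j|\le N}\varrho(Lu_j)+\sum_{|j|>N}\varrho(Lu_j).$$
The first two terms are $O(L)$, and $L=o(N)$. The last sum is bounded in absolute value by $CL^3\max_{|j|>N}|u_j|$, which Step 3 makes less than $1$. Step 3 also brings the middle sum within $1$ of
$$2\sum_{j=1}^N\varrho(c_jx_0)=-2N_2\{2\varrho(x_0)-\varrho(2x_0)\}+\Pi(0)\varrho(x_0).$$
By (A.8), this is at most $-N\Delta/3+o(N)$. Therefore $L^{-1}\sum_j\chi(Lu_j)\to-\infty$ as $N\to\infty$, and (A.7) completes the proof. ∎

**Proof of Theorem 4.4.** Rescale $a$ and $\xi$ so that $\int\log|a(\lambda)|\,d\lambda=0$. This changes neither the errors nor $e^*$. The inverse filter $q^*$ of $a$ then belongs to $\mathcal C$. Write $D_q=D((q*\varepsilon)_0)$.

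*Step 1: identification.* For $q\in\mathcal C$, Jensen's inequality gives $\|u\|\ge1$, with equality only if $|u(\lambda)|\equiv1$. By (4.3),
$$D_q\ge\|u\|D(\xi_0)\ge D(\xi_0)=D_{q^*}.$$
If $D_q=D_{q^*}$, then $|u(\lambda)|\equiv1$. By Theorem 4.1, moreover, either $\xi_0$ is normal or $u$ has only one nonzero coefficient. In both cases
$$q\in\mathcal A,\qquad|q(\lambda)|=1/|a(\lambda)|,\qquad\text{the }Z_t\text{ are i.i.d. with the law of }\xi_0.\tag{A.9}$$

*Step 2: uniform convergence.* We claim that
$$\delta_n:=\sup_{\|q\|_*\le1}|\hat D(q)-D_q|=O_p(1/\log n).\tag{A.10}$$
Let $d_k$ denote the $L^k(0,1)$ distance between two quantile functions. By Hölder's inequality, the corresponding values of $D$ differ by at most $d_2$, and also by at most $Cd_{4/3}\le C(d_1d_2)^{1/2}$.

A projection of rank at most $p$ maps $(\varepsilon_1,\dots,\varepsilon_m)$ to a vector of norm $O_p(1)$. Hence $\sum_{t=1}^m(r_t-\varepsilon_t)^2=O_p(1)$. Truncation at the ends of the block changes the filtered vector by at most
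$$\sum_j\langle j\rangle^{-4}\Big(\sum_{1\le t\le m,\ t-j\notin[1,m]}\varepsilon_{t-j}^2\Big)^{1/2}=O_p(1).$$
So we may replace $(q*r)_t$ by $(q*\varepsilon)_t$ in $\hat D(q)$, at a uniform cost of $O_p(m^{-1/2})$. Call the result $\tilde D(q)$.

Fix $q$ in the unit ball. By Lemma A.1, the empirical and true d.f.s of $(q*\varepsilon)_t$ differ by at most $Cm^{-1/2}$ in mean $L^2(dy)$ norm. The distance $d_1$ equals the $L^1(dy)$ distance between the d.f.s. Splitting that integral at $|y|=m^{1/3}$ and using Chebyshev's inequality in the tails gives $Ed_1\le Cm^{-1/3}$. Since $Ed_2\le C$,
$$E|\tilde D(q)-D_q|\le Cm^{-1/6}.$$

Both $\tilde D(q)$ and $D_q$ are Lipschitz in the metric $\sum\langle j\rangle|q_j-q_j'|$. For $\tilde D$ the constant is at most
$$\Big(\sum_j\langle j\rangle^{-2}m^{-1}\sum_{t=1}^m\varepsilon_{t-j}^2\Big)^{1/2}=O_p(1).$$
Truncating at $|j|\le C\eta^{-1/3}$ shows that the unit ball has an $\eta$-net in this metric with at most $\exp\{C\eta^{-1/3}\log(1/\eta)\}$ points. For $\eta=1/\log n$ this number is $n^{o(1)}$. Summing over the net proves (A.10).

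*Step 3: consistency.* Put $\lambda_n=(\log n)^{-1/2}$. By homogeneity and the definition of $\hat q$,
$$D_{\hat q}+(\lambda_n-\delta_n)\|\hat q\|_*\le D_{q^*}+(\lambda_n+\delta_n)\|q^*\|_* .$$
We have $D_{\hat q}\ge D_{q^*}$ and $\delta_n=o_p(\lambda_n)$. Hence $D_{\hat q}\to D_{q^*}$ in probability, and with probability tending to one $\hat q$ belongs to
$$\mathcal K=\{q\in\mathcal C:\|q\|_*\le2\|q^*\|_*\}.$$
This set is compact in $\ell^1$, and $D_q$ is continuous on it. So the $\ell^1$ distance from $\hat q$ to $\mathcal K_0=\{q\in\mathcal K:D_q=D_{q^*}\}$ tends to zero in probability.

*Step 4: decoupling.* Let $\mathcal G_n=\sigma(\xi_s:s\le2m)$ and $\varepsilon_t^\circ=\sum_{s\le2m}a_{t-s}\xi_s$. Let $q_n^\circ$ be the filter that the procedure selects from the responses $x_t'\beta+\varepsilon_t^\circ$. It is $\mathcal G_n$-measurable.

For $t\le m$ we have $\|\varepsilon_t-\varepsilon_t^\circ\|_2\le Cm^{-4}$, so $P(|\varepsilon_t-\varepsilon_t^\circ|>m^{-3})\le Cm^{-2}$. The density of $y_t$ has bounded variation, so $y_t$ lies within $m^{-3}$ of $m^{-1}\mathbb Z$ with probability at most $Cm^{-2}$. The two sets of rounded responses therefore coincide, and $\hat q=q_n^\circ$, with probability $1-O(1/m)$.

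Define $\xi'$ by replacing the $\xi_s$ with $s\le2m$ by independent copies. Then $\xi'$ is i.i.d. and independent of $\mathcal G_n$. Simultaneously for all $q\in\mathcal K$, with $Q=(q_{t-s})$,
$$|(Q\varepsilon)_t-(q*a*\xi')_t|\le C\sum_{s\notin[1,n]}\langle t-s\rangle^{-4}|\varepsilon_s|+C\sum_{s\le2m}\langle t-s\rangle^{-4}|\xi_s-\xi_s'| .$$
The expected square roots of the right side sum over $t$ to $O(m)=o(n^{1/3})$. Thus (A.1) holds with probability tending to one for the filter $q_n^\circ$ and the innovations $\xi'$.

*Step 5: the limit.* Every subsequence has a further subsequence along which, almost surely, three things hold:

- $q_n^\circ\in\mathcal K$ for all large $n$;
- the distance from $q_n^\circ$ to $\mathcal K_0$ tends to zero;
- the conditional probability of (A.1) given $\mathcal G_n$ tends to one.

Fix such an outcome. By compactness, it is enough to consider subsequences on which $q_n^\circ\to q\in\mathcal K_0$. Apply Lemma A.2 under the conditional laws, with innovations $\xi'$. By (A.9), $B=\sigma^2V_{GLS}^{-1}$ and $\Gamma=B\,\mathrm{Var}\,\psi(Z_0)$.

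For the normal weight, $\mathrm{Var}\,\psi(Z_0)=1$ and $\liminf\kappa_n\ge K(\xi_0)$. In the other direction, (4.5) and $\|q_n^\circ*a\|\ge1$ give
$$\kappa_n\le K(Z_{n0})\le K(\xi_0).$$
So $\kappa_n\to K(\xi_0)$, and the conditional limit law is $N(0,V_{GLS}/e^*)$.

For $w=1$, we have $\mathrm{Var}\,\psi(Z_0)=1/12$ and $\kappa_n\to\int f_\xi^2$. This gives the stated variance, and the bound $0.864$ is that of Hodges and Lehmann (1956).

In each case the limit does not depend on $q$, on the outcome or on the subsequence. The unconditional laws therefore converge to it. ∎
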